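# Non-Local Competition Among Service Providers in Log-Concave Hotelling Markets: Logarithmic Dimension Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a line or a circle, a service provider (SP) contends for end users (EUs) with at most two rivals. Chen, Lotfi and Sarkar asked whether a placement in higher dimensions can make each of $N$ SPs compete with all the others. We study this question for quadratic transport costs and a log-concave density of EUs in $\mathbb R^d$, and we measure competition by the rate at which EUs switch when an access fee changes. We prove that competition is local in every fixed dimension. For any placement, any fees at which all SPs have subscribers, and any $K\ge1$, at most $KN$ pairs of SPs carry all but a fraction $O(K^{-1/(d+2)})$ of the switching. Conversely, in dimension $O(\varepsilon^{-2}\log N)$, with EUs uniform on a ball, there is a price equilibrium in which all pairs compete equally up to a factor $N^\varepsilon$. Hence the least dimension that allows a market in which no SP loses more than a fraction $1/K$ of its marginal EUs to any one rival is $\Theta(\log K)$. With a suitable log-concave density, exactly equal competition is possible in dimension $O(\log^9N)$. The lower bounds extend to bounded densities satisfying the Caplin–Nalebuff condition.

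**Index Terms.** Service providers, Hotelling model, localized competition, diversion ratio, log-concavity, Nash equilibrium.

## I. Introduction

### A. Motivation and Overview

A wireless market may contain a few mobile network operators (MNOs) and many mobile virtual network operators (MVNOs) that lease their spectrum. Whether two SPs gain from cooperating depends on how many EUs they contend for. An MVNO that draws a few EUs from everyone costs its host little. One that draws mostly from a single neighbor matters a great deal to that neighbor.

Chen, Lotfi and Sarkar [1] study this interplay for two SPs on a segment and three SPs on a circle. They observe that the circle is restrictive for larger markets, since it gives each SP only two rivals. They leave open whether placements in higher dimensions remove this restriction [1, Sec. VI, item 4]. The question is a form of an old disagreement. Chamberlin [2] assumed that a firm's price change has a negligible effect on each of its many rivals. Kaldor [3] objected that the effect falls on a few neighbors.

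Counting neighbors does not settle the matter. Already in three dimensions, every two of $N$ market areas can share a boundary. But a shared boundary may carry almost no EUs. We therefore ask how many dimensions are needed before the *switching of EUs* can be spread over many rivals.

We consider log-concave densities of EUs. These include Gaussian densities and uniform densities on convex bodies, and they are the standard setting in which price equilibria exist [4].

### B. Contribution

First, we prove that competition is local in every fixed dimension (Section II). Most switching takes place within a number of pairs that is linear in $N$. Moreover, some SP loses at least a fraction $e^{-O(d)}$ of its marginal EUs to a single rival. The bounds do not depend on the spacing of the SPs, their market shares or their margins.

Second, we show that logarithmically many dimensions remove the restriction (Section III). We place the SPs on a product of $O(\varepsilon^{-2}\log N)$ circles and obtain a price equilibrium in which all switching rates agree up to a factor $N^\varepsilon$. In dimension $O(\log^9N)$, a log-concave density makes them exactly equal.

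Finally, we extend the lower bounds to heavier-tailed densities, and to EUs whose price sensitivities and locations are jointly log-concave (Section IV).

### C. Positioning vis-a-vis the State-of-the-Art

Archibald and Rosenbluth [5] showed that, with four or more product characteristics, the average number of neighbors of a product can grow with the number of products. Anderson, de Palma and Thisse [6] showed that making all products strict substitutes at all prices requires $d\ge N-1$. These are the closest works to ours. Both concern whether cross-price effects are positive. We bound the size of these effects at a given fee profile, and the relevant dimension is then neither constant nor linear in $N$.

The spokes model [7] obtains non-local competition by giving each pair of firms its own EUs. Remark 1 explains why this does not conflict with our bound.

In computational geometry, Voronoi diagrams of random sites in a ball have linear expected size [8]. Other configurations have quadratically many faces already in $\mathbb R^3$ [9]. Theorem 1 gives a weighted linear bound for *every* configuration. The weights are the entries of the Hessian used in semi-discrete optimal transport [10].

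We use Prékopa's theorem [11], Slepian's inequality [12] and the random characters of Alon and Roichman [13]. Lemma 1 adapts Minkowski's volume formula and the cap estimates familiar from floating bodies [14]. The main new step is Lemma 2, which controls SPs whose margins lie on arbitrarily many different scales.

## II. Base Case

We present the model (Section II-A) and the game (Section II-B). We then state the results (Section II-C) and prove the main theorem (Section II-D). Supporting proofs are in Appendices A and B.

### A. Model

There are $N\ge2$ SPs at distinct locations $x_1,\dots,x_N\in\mathbb R^d$, where $d\ge2$. SP$_i$ has quality $v_i$, cost $c_i$ per subscriber and access fee $p_i$.

**EUs:** The EUs have a log-concave probability density $\rho$ on $\mathbb R^d$. The EU at $\theta$ obtains utility $v_i-p_i-\frac12|\theta-x_i|^2$ from SP$_i$ and joins the SP with the highest utility. Dropping a term common to all SPs, we write
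$$u_i(\theta)=\langle\theta,x_i\rangle+b_i-p_i,\qquad b_i=v_i-\tfrac12|x_i|^2 .$$
Only this affine form is used. The utilities in the base case of [1] are also affine in the location of the EU.

The market area of SP$_i$ is the convex set $C_i=\{u_i=\max_lu_l\}$, and its subscription is $n_i=\int_{C_i}\rho$. Throughout, we consider fee profiles at which every $n_i$ is positive. Deviations from these profiles are unrestricted.

Let $F_{ij}=C_i\cap C_j$. For $i\neq j$, the *switching rate* between SP$_i$ and SP$_j$ is
$$g_{ij}=g_{ji}=\frac{\partial n_j}{\partial p_i}=\frac1{|x_i-x_j|}\int_{F_{ij}}\rho, \tag{1}$$
where the integral is with respect to $(d-1)$-dimensional area. Define
$$G_i=\sum_{j\ne i}g_{ij}=-\frac{\partial n_i}{\partial p_i},\qquad \mathcal G=\sum_{i<j}g_{ij},\qquad h_i=\frac{n_i}{G_i},\qquad \delta_{ij}=\frac{g_{ij}}{G_i}.$$
Here $G_i>0$ because the support of $\rho$ is convex, and $\sum_iG_i=2\mathcal G$. The *diversion ratio* $\delta_{ij}$ is the fraction of the EUs lost by SP$_i$, after a small fee increase, who join SP$_j$.

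**Definition 1.** For $\tau>0$, a pair $\{i,j\}$ is *$\tau$-weak* if $\delta_{ij}<\tau$ and $\delta_{ji}<\tau$. The *diffuse share* $W(\tau)$ is the sum of $g_{ij}$ over the $\tau$-weak pairs, divided by $\mathcal G$.

Since $\sum_j\delta_{ij}=1$, at most $N/\tau$ pairs are not $\tau$-weak. If all pairs compete equally, then $W(\tau)=1$ for every $\tau>1/(N-1)$.

### B. The Sequential Game Framework

The timing follows [1].

- **Stages 1 and 2:** The SPs acquire and lease spectrum. These decisions may determine the $x_i,v_i,c_i$ and lump-sum payments in any manner.
- **Stage 3:** Each SP$_i$ chooses $p_i$ to maximize $\pi_i=(p_i-c_i)n_i$.
- **Stage 4:** The EUs subscribe.

We do not solve Stages 1 and 2. Our lower bounds hold whatever is decided there, and our constructions are Nash equilibria (NE) of Stage 3.

Prékopa's theorem [11] states that marginals of a log-concave function are log-concave. The set $\{(\theta,p):\theta\in C_i\}$ is convex, so $n_i$ is log-concave in the whole vector $p$. In particular,
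$$n_i(p_i-s,p_{-i})\le n_i\,e^{s/h_i}\qquad\text{for all real }s. \tag{2}$$
Since $(h-s)e^{s/h}\le h$, the first order conditions are sufficient. Thus a profile with positive subscriptions is a NE if and only if $p_i-c_i=h_i$ for all $i$. We call $h_i$ the *margin* of SP$_i$.

### C. The Outcome

**Theorem 1.** *Consider any market as in Section II-A, with a log-concave density on $\mathbb R^d$, at any fee profile with positive subscriptions.*

**(1)** *For every $\tau>0$,*
$$W(\tau)\le 2500\,\tau^{1/(d+2)} .$$

**(2)** *There are SPs $i\neq j$ with $h_i\le h_j$ and*
$$\delta_{ij}\ge c_0\,d^{-3}e^{-2d},$$
*where $c_0>0$ is an absolute constant.*

Taking $\tau=1/K$ in (1), at most $KN$ pairs carry all but a fraction $2500K^{-1/(d+2)}$ of the switching. This is a statement about the market as a whole, and an individual SP may still have many comparable rivals. We have not optimized the constants.

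Part (2) bears on cooperation. At a NE,
$$\frac{\partial(\pi_i+\pi_j)}{\partial p_i}=h_jg_{ij}\ge\delta_{ij}n_i .$$
A small increase $dp_i$ costs the EUs of SP$_i$ an amount $n_i\,dp_i$. The two SPs jointly gain at least a fraction $c_0d^{-3}e^{-2d}$ of this amount, however many other SPs are present.

One may instead ask that every rival receive some fixed part of an equal share. This also forces $d=\Omega(\log N)$.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$(N-1)\min_{i\ne j}\delta_{ij}\le200\,N^{-1/(2d+4)} .$$

The exponent in Theorem 1(1) has the right order.

**Proposition 1.** *For every odd $d\ge3$ there are $c(d)>0$ and arbitrarily small $\tau$ for which some market with EUs uniform on a box has $W(\tau)\ge c(d)\,\tau^{4/(d+3)}$.*

**Remark 1.** Some assumption on $\rho$ is necessary. Take $d=3$, $x_k=(k,k^2,k^3)$, $b_k=-k^4$, equal costs $c$ and equal fees. For each pair $\{i,j\}$ there is a point at which $u_k=\text{const}-(k-i)^2(k-j)^2$ for all $k$. Place the same mass of EUs on a small box around each such point, so that $u_i-u_j$ is uniform on $[-t,t]$ there. For small $t$, all other SPs trail by more than $t$ on that box. Each pair then plays its own Hotelling duopoly. The fees $c+t$ form a NE, and $\delta_{ij}=1/(N-1)$ for all pairs.

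### D. Analysis

It suffices to prove Theorem 1 when $\rho$ has been convolved with a Gaussian of variance $\sigma^2$. To see this, note that the smoothed densities are log-concave and share an exponentially decaying upper bound. As $\sigma\to0$, they converge to $\rho$ off the boundary of its support. Each hyperplane $\{u_i=u_j\}$ meets the interior of the support, because $n_i,n_j>0$. It therefore meets the boundary in a set of zero area. Hence all $n_i$ and $g_{ij}$ converge, and both conclusions pass to the limit.

We may thus assume that $\rho=e^{-V}$, where $V$ is smooth and convex with bounded Hessian.

For $i\ne j$ define
$$a_{ij}=\frac1{n_i}\int_{C_i}(u_i-u_j)\rho,\qquad n_{ij}(s)=\int_{C_i\cap\{u_i-u_j\le s\}}\rho .$$
Thus $n_{ij}(s)$ is the mass of EUs that SP$_j$ takes from SP$_i$ by cutting its fee by $s$. For $0<\kappa\le\frac12$, let $s_{ij}(\kappa)$ be the least $s$ with $n_{ij}(s)\ge\kappa n_i$.

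The first lemma says that most of an SP's switching is with rivals that could take a substantial part of its EUs by a moderate fee cut. It is the only place where the dimension enters.

**Lemma 1.** *For every $i$ and every $0<\kappa\le\frac12$:*

**(1)** $\sum_{j\ne i}g_{ij}a_{ij}\le d\,n_i$;

**(2)** $\sum_{j\ne i}g_{ij}s_{ij}(\kappa)\le32\,d\,(2\kappa)^{1/d}n_i$.

The second lemma limits how many SPs, weighted by their switching rates, one rival can threaten in this way.

**Lemma 2.** *Fix $j$, $A\ge1$, $R>0$ and $0<\kappa\le\frac12$. Let $\mathcal I$ be a set of SPs $i\ne j$ with $h_i\le h_j$, $a_{ij}\le Ah_i$ and $s_{ij}(\kappa)\le Rh_i$. Then*
$$\sum_{i\in\mathcal I}G_i\le B\,G_j,\qquad B=\frac{4Ae^R}{\kappa}+10^4A^2 .$$

Both lemmas are proved in Appendix A.

**Proof of Theorem 1.** Orient each pair as $i\to j$ with $h_i\le h_j$, breaking ties arbitrarily. Given $A,R,\kappa$, call $i\to j$ *close* if $a_{ij}\le Ah_i$ and $s_{ij}(\kappa)\le Rh_i$. Summing Lemma 2 over $j$ gives
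$$\sum_{i\to j\text{ close}}G_i\le2B\mathcal G. \tag{3}$$

**Part A.** Let $\varepsilon=500\,\tau^{1/(d+2)}$. We may assume $\varepsilon<1$. Take
$$A=d/\varepsilon,\qquad R=d,\qquad \kappa=\tfrac12(\varepsilon/32)^d .$$
Fix $i$. By Lemma 1, the rivals with $a_{ij}>Ah_i$ account for at most $\varepsilon G_i$ of its switching. The same holds for the rivals with $s_{ij}(\kappa)>Rh_i$. Hence the pairs that are not close carry at most $4\varepsilon\mathcal G$.

A $\tau$-weak pair has $g_{ij}<\tau G_i$. By (3), the close $\tau$-weak pairs carry at most $2\tau B\mathcal G$. For $d\ge2$,
$$B=8d(32e)^d\varepsilon^{-d-1}+10^4d^2\varepsilon^{-2}\le500^d\varepsilon^{-d-1}.$$
Since $\tau=(\varepsilon/500)^{d+2}$, we get $2\tau B\le\varepsilon$. Thus $W(\tau)\le5\varepsilon$, which is (1).

**Part B.** Take $A=2d+2$, $R=A+1$ and $\kappa=1/(A+1)$. By Markov's inequality, $a_{ij}\le Ah_i$ now implies $s_{ij}(\kappa)\le Rh_i$. By Lemma 1(1), the pairs that are not close carry at most $2d\,\mathcal G/A$. The close pairs therefore carry at least $\mathcal G/(d+1)$.

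Comparing with (3), some close pair has $\delta_{ij}\ge1/(2(d+1)B)$. Since $B=O(d^2e^{2d})$, this is (2). ∎

## III. The $N$-Player Model on a Product of Circles

We now construct markets with non-local competition. The proofs of Theorems 2 and 3 are in Appendix C.

### A. Model

Let $d=2m$ and identify $\mathbb R^d$ with $\mathbb C^m$. Given integers $k_1,\dots,k_m$, place SP$_j$ at
$$x_j=\frac1{\sqrt m}\Big(e^{2\pi\mathrm ijk_1/N},\dots,e^{2\pi\mathrm ijk_m/N}\Big). \tag{4}$$
All SPs have the same quality and the same cost. For $m=1$ and $k_1=1$, they are equally spaced on one circle. Each further coordinate arranges them on another circle, in general with different neighbors.

### B. The Equilibrium Outcome

**Theorem 2.** *Let $N\ge3$ and $0<\varepsilon\le1$. There is a placement (4) with $d=O(\varepsilon^{-2}\log N)$ for which the following holds. For every rotation-invariant log-concave density, including the uniform density on the unit ball, there is a NE with equal fees and equal subscriptions at which*
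$$\frac{\max_{i\neq j} g_{ij}}{\min_{i\neq j} g_{ij}}\le N^{\varepsilon}.$$
*In particular, $N^{-\varepsilon}\le(N-1)\delta_{ij}\le N^{\varepsilon}$ for all $i\ne j$.*

Taking $\varepsilon$ of order $1/\log N$, dimension $O(\log^3N)$ brings all switching rates within one percent of each other. The remaining differences can be removed by changing the density.

**Theorem 3.** *For every $N\ge3$ there are a placement (4) with $d=O(\log^9N)$, a smooth log-concave density, and a NE with equal fees and equal subscriptions at which $\delta_{ij}=1/(N-1)$ for all $i\neq j$.*

At this NE, the subscriptions and their first derivatives coincide with those of a symmetric logit model. Reproducing logit demand at all fees requires $d\ge N-1$ [6].

Theorems 1 and 2 together determine the order of the dimension required for non-local competition. Let $d^*(K)$ be the least $d\ge2$ for which some log-concave market, with any number of SPs, has a NE with positive subscriptions and all $\delta_{ij}\le1/K$.

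**Corollary 2.** *As $K\to\infty$,*
$$\tfrac12\ln K-O(\ln\ln K)\le d^*(K)\le O(\ln K).$$

**Proof.** The lower bound follows from Theorem 1(2). For the upper bound, apply Theorem 2 with $\varepsilon=\frac12$ and $N=\lceil4K^2\rceil$. Then $\delta_{ij}\le\sqrt N/(N-1)\le2/\sqrt N\le1/K$. ∎

## IV. Generalization: Heavier Tails and Unequal Price Sensitivities

The concavity condition of Caplin and Nalebuff [4] is that $\rho^{-1/(d+1)}$ is convex. This implies that $\rho^{-1/d}$ is convex, where both functions equal $+\infty$ off the support. Pure characteristics demand models [15] also let EUs differ in their sensitivity to price. Neither change allows non-local competition in a fixed dimension.

**Theorem 4.** *Suppose that all subscriptions are positive and one of the following holds.*

**(1)** *The utilities are as in Section II-A, the density $\rho$ is bounded, and $\rho^{-1/d}$ is convex.*

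**(2)** *The utilities are $\langle\theta,x_i\rangle+b_i-\alpha p_i$, and $(\alpha,\theta)$ has a log-concave density $\rho$ on $(0,\infty)\times\mathbb R^d$.*

*Let $g_{ij}=\partial n_j/\partial p_i$. Then Theorem 1 and Corollary 1 hold with $d+1$ in place of $d$, and with the assertion $h_i\le h_j$ omitted.*

**Proof.** The conclusions depend only on the matrix $(g_{ij})$ up to a positive multiple. It suffices to obtain this matrix from an integrable log-concave density on $\mathbb R^{d+1}$.

**(1)** Let $\varphi=\rho^{-1/d}$. For $\alpha>0$ and $\xi\in\mathbb R^d$ set
$$\hat\rho(\alpha,\xi)=e^{-\alpha\varphi(\xi/\alpha)},\qquad \hat u_i(\alpha,\xi)=\alpha\,u_i(\xi/\alpha).$$
The perspective of a convex function is convex, so $\hat\rho$ is log-concave. Its mass is $d!\int\rho^{1+1/d}<\infty$. Each $\hat u_i$ is linear, with gradient $\hat x_i=(b_i-p_i,x_i)$.

The new market areas and boundaries are the cones over the old ones. Parametrize the cone over $F_{ij}$ by $(\alpha,\alpha\theta)$. Its area element is
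$$\frac{|\hat x_i-\hat x_j|}{|x_i-x_j|}\,\alpha^{d-1}\,d\alpha\,d\theta .$$
Since $\int_0^\infty\alpha^{d-1}e^{-\alpha\varphi}d\alpha=(d-1)!\,\rho$, formula (1) gives $\hat g_{ij}=(d-1)!\,g_{ij}$.

**(2)** At fixed fees, the utilities are affine in $(\alpha,\theta)$. A unit fee increase lowers a utility by $\alpha$. Hence $\partial n_j/\partial p_i$ is given by formula (1) in $\mathbb R^{d+1}$ with density $\alpha\rho$, which is log-concave and integrable. ∎

## V. Conclusions and Future Research Directions

For quadratic transport costs and log-concave EUs, we have answered the placement question of [1]. No placement in a fixed dimension spreads most of the switching over more than linearly many pairs. Spreading each SP's losses so that no rival receives more than $1/K$ of them takes $\Theta(\log K)$ dimensions, and a product of circles attains this order.

The following questions remain open.

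1. For *exactly* equal competition, the least dimension lies between $\Omega(\log N)$ and $O(\log^9N)$. We have not determined its order.
2. The best constant in Corollary 2 and the best exponent in Theorem 1(1) are unknown.
3. The spectrum acquisition and leasing stages remain to be solved on the placement (4).

## Appendix A: Proofs of the Lemmas

**Proof of Lemma 1.** Both statements are unchanged when $\rho$ is multiplied by a constant, so we do not require it to have mass one.

**(1)** Let $z=n_i^{-1}\int_{C_i}\theta\rho$ be the centroid of $C_i$. Then $a_{ij}=(u_i-u_j)(z)$. The outer unit normal on $F_{ij}$ is $(x_j-x_i)/|x_j-x_i|$, and $\langle\theta-z,x_j-x_i\rangle=a_{ij}$ there. The divergence theorem for the field $\rho(\theta)(\theta-z)$ gives
$$\sum_{j\ne i}g_{ij}a_{ij}=d\,n_i-\int_{C_i}\langle\nabla V(\theta),\theta-z\rangle\rho .$$
There is no contribution from infinity, since $\rho$ decays exponentially.

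As $z$ is the centroid, we may replace $\nabla V(\theta)$ by $\nabla V(\theta)-\nabla V(z)$ in the last integral. The integrand is then nonnegative, because $V$ is convex.

**(2)** Scale $\rho$ so that its maximum on $C_i$ equals 1, attained at $z_0$. Let $q=1-1/d$. Let $\tilde n_i,\tilde g_{ij},\tilde a_{ij}$ be the corresponding quantities for the log-concave density $\rho^q$.

Log-concavity gives $\rho(y)^q\le\rho(z_0+q(y-z_0))$ for $y\in C_i$. Integrating,
$$\tilde n_i\le q^{-d}n_i\le4n_i .$$
Also $\rho\le\rho^q$ on $C_i$, so $a_{ij}n_i\le\tilde a_{ij}\tilde n_i$, and hence $a_{ij}\le4\tilde a_{ij}$. Part (1), applied to $\rho^q$, yields
$$\sum_{j\ne i}\tilde g_{ij}a_{ij}\le16\,d\,n_i. \tag{5}$$

The set $\Omega=C_i\cap\{u_i-u_j\le2a_{ij}\}$ has mass at least $n_i/2$ by Markov's inequality. Fix $\theta\in F_{ij}$ and $0<\zeta\le1$. The set $(1-\zeta)\theta+\zeta\Omega$ lies in $C_i\cap\{u_i-u_j\le2\zeta a_{ij}\}$. Hence
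$$n_{ij}(2\zeta a_{ij})\ge\zeta^d\rho(\theta)^{1-\zeta}\int_\Omega\rho^\zeta\ge\tfrac12\zeta^d\rho(\theta)\,n_i .$$
Taking $\zeta=(2\kappa/\rho(\theta))^{1/d}$ gives
$$s_{ij}(\kappa)\le2a_{ij}\big(2\kappa/\rho(\theta)\big)^{1/d}.$$
If this $\zeta$ exceeds 1, the same bound follows from $s_{ij}(\kappa)\le2a_{ij}$.

Multiply by $\rho(\theta)/|x_i-x_j|$ and integrate over $F_{ij}$. This gives $g_{ij}s_{ij}(\kappa)\le2(2\kappa)^{1/d}\tilde g_{ij}a_{ij}$. Summing over $j$ and using (5) completes the proof. ∎

**Proof of Lemma 2.** Step 1 treats the SPs whose margins are comparable to $h_j$. Steps 2–4 charge each smaller scale of margins to a decrease in the slope of $\ln n_j$. Step 5 adds up these decreases.

**Step 1.** If SP$_j$ cuts its fee by $Rh_j$, it takes at least $\kappa n_i$ from each $i\in\mathcal I$. By (2), $\sum_{i\in\mathcal I}n_i\le e^Rn_j/\kappa$. Therefore
$$\sum_{i\in\mathcal I:\ h_i\ge h_j/(4A)}G_i\le\frac{4Ae^R}{\kappa}G_j. \tag{6}$$

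**Step 2.** Fix $k\ge1$, and set
$$S=2^{-k}h_j,\qquad t=\frac S{4A},\qquad I=\{i\in\mathcal I:t\le h_i<2t\},\qquad n_I=\sum_{i\in I}n_i .$$
As $k$ varies, these classes cover the SPs omitted from (6).

Let $M(s,r)$ be the subscription of SP$_j$ when it cuts its fee by $s$ and every SP in $I$ cuts its fee by $r$. The function $\Psi=\ln M$ is concave. Let $\psi(s)$ be the right derivative of $\Psi(s,0)$. On $[0,\infty)$ it is nonincreasing, with values in $[0,1/h_j]$.

For all but finitely many $s>0$, the hyperplanes $\{u_j+s=u_l\}$, $l\ne j$, are distinct. At such $s$, the function $M$ is differentiable at $(s,0)$, and (1) gives
$$-\partial_rM(s,0)=\sum_{i\in I}n_{ij}'(s). \tag{7}$$
For such $s\le S$ and any $s'\in[S,16S]$, concavity gives
$$\Psi(s',t)\le\Psi(s,0)+\psi(s)(s'-s)+t\,\partial_r\Psi(s,0),$$
$$\Psi(s',0)\ge\Psi(s,0)+\psi(s')(s'-s).$$
Subtracting, and using the monotonicity of $\psi$,
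$$-t\,\partial_r\Psi(s,0)\le\big[\Psi(s',0)-\Psi(s',t)\big]+16S\big[\psi(s)-\psi(16S)\big]. \tag{8}$$
We will average (8) over $s\in[0,S]$ and $s'\in[S,16S]$.

**Step 3.** Each $i\in I$ has $a_{ij}<2At=S/2$, so $n_{ij}(S)\ge n_i/2$. By (2), $M(s,0)\le\sqrt e\,n_j$ for $s\le S$. With (7), the average of the left side of (8) is at least
$$\frac1{2\sqrt e}\cdot\frac{t\,n_I}{S\,n_j}.$$

**Step 4.** Let $U=\max_lu_l$. The cut that SP$_j$ needs in order to win an EU is $U-u_j$. When the SPs in $I$ cut their fees by $t$, this threshold rises by $\max_{i\in I}(u_i+t-U)_+$. Hence
$$\int_0^\infty\!\big[M(s',0)-M(s',t)\big]ds'\le\sum_{i\in I}\int(u_i+t-U)_+\,\rho=\sum_{i\in I}\int_0^tn_i(p_i-r,p_{-i})\,dr .$$
By (2) and $h_i\ge t$, the right side is at most $(e-1)\,t\,n_I$.

For $s'\ge S\ge t$ we have $M(s',t)\ge n_j$, and so
$$\Psi(s',0)-\Psi(s',t)\le\frac{M(s',0)-M(s',t)}{n_j}.$$
The average of the first bracket in (8) is therefore at most
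$$\frac{e-1}{15}\cdot\frac{t\,n_I}{S\,n_j}.$$

Write $\bar\psi(S)=S^{-1}\int_0^S\psi$. Since $\frac1{2\sqrt e}-\frac{e-1}{15}>\frac16$, averaging (8) yields
$$\sum_{i\in I}G_i\le\frac{n_I}t\le96\,\frac{S^2}{t^2}\,n_j\big[\bar\psi(S)-\psi(16S)\big]=1536A^2n_j\big[\bar\psi(S)-\psi(16S)\big]. \tag{9}$$

**Step 5.** The mean of $\psi$ on $[16S,32S]$ equals $2\bar\psi(32S)-\bar\psi(16S)$, and it is at most $\psi(16S)$. Thus
$$\bar\psi(S)-\psi(16S)\le\big[\bar\psi(S)-\bar\psi(32S)\big]+\big[\bar\psi(16S)-\bar\psi(32S)\big].$$
The function $\bar\psi$ is nonincreasing, with values in $[0,1/h_j]$. Summed over $S=2^{-k}h_j$, the two brackets telescope to at most $5/h_j$ and $1/h_j$. By (9), all the classes together contribute at most $9216A^2G_j$. Adding (6) proves the lemma. ∎

## Appendix B: Remaining Proofs in the Base Case

**Proof of Corollary 1.** Let $\mu=(N-1)\min\delta_{ij}$, and assume $\mu>0$. Note that $\mu\le1$.

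Take $\tau=32/N$. At most $N^2/32$ pairs are not $\tau$-weak. Call an SP a *hub* if it belongs to at least $N/4$ of these pairs. There are at most $N/4$ hubs.

Let $X$ and $Y$ be the sums of $G_i$ over the non-hubs and the hubs, respectively. Each hub has at least a fraction $\mu/2$ of its switching with non-hubs, so $X\ge\mu Y/2$. Hence $2\mathcal G=X+Y\le3X/\mu$.

Each non-hub $i$ belongs to at least $(N-1)/2$ weak pairs, which carry at least $\mu G_i/2$. Each pair is counted at most twice, so
$$W(\tau)\,\mathcal G\ge\mu X/4\ge\mu^2\mathcal G/6 .$$
Theorem 1(1) gives $\mu^2\le15000\,(32/N)^{1/(d+2)}$. The claim follows since $d\ge2$. ∎

**Proof of Proposition 1.** We use a version of the familiar configuration of sites on two skew lines. Let $d=2\ell+1$, and let the EUs $(\theta_1,\theta_2,z)$ be uniform on $[0,1]^\ell\times[0,1]^\ell\times[-1,1]$.

Divide $[0,1]^\ell$ into $m^\ell$ equal cubes, where $m\ge2$. For each center $y$, place one SP at $(y,0,\ell)$ and one at $(0,y,-\ell)$. Give all SPs equal qualities and fees. Constants below depend only on $d$.

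Comparing squared distances shows that the two families are separated by the graph of a function $z(\theta_1,\theta_2)$ with $|z|\le\frac12$. Two SPs from different families meet above the product of their cubes, so their switching rate is $\Theta(m^{-2\ell})$. Two SPs from the same family have switching rate $\Theta(m^{2-\ell})$ if their cubes share a facet, and zero otherwise.

Thus $G_i=\Theta(m^{2-\ell})$ and $\mathcal G=\Theta(m^2)$. The pairs from different families have diversion ratios $\Theta(m^{-\ell-2})$, and together they carry $\Theta(1)$. For a suitable $\tau=\Theta(m^{-\ell-2})$ we obtain
$$W(\tau)=\Omega(m^{-2})=\Omega\big(\tau^{4/(d+3)}\big).\qquad∎$$

## Appendix C: Proofs in the $N$-Player Model

**Proof of Theorem 2.**

**Step 1: the placement.** Let $\eta=\varepsilon/134$ and $m=\lceil2\eta^{-2}\ln(2N)\rceil$. Choose $k_1,\dots,k_m$ independently and uniformly modulo $N$. For $i\ne j$,
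$$\langle x_i,x_j\rangle=\frac1m\sum_{r=1}^m\cos\frac{2\pi(i-j)k_r}N$$
is an average of independent variables in $[-1,1]$ with mean zero. By Hoeffding's inequality, its absolute value exceeds $\eta$ with probability at most $2e^{-m\eta^2/2}\le1/N$.

There are only $N-1$ nonzero differences $i-j$ modulo $N$. Hence some choice gives $|\langle x_i,x_j\rangle|\le\eta$ for all $i\ne j$. Fix such a choice.

**Step 2: the equilibrium.** Multiplying the $r$-th coordinate by $e^{2\pi\mathrm ik_r/N}$, for each $r$, is a rotation that permutes the SPs cyclically. For any log-concave density invariant under this rotation, equal fees give $n_i=1/N$ and a common margin $h$. This margin does not depend on the level of the fees. By Section II-B, the fees $p_i=c_i+h$ form a NE.

**Step 3: reduction to orthant probabilities.** At equal fees, every $F_{ij}$ is a cone. The ratios of the $g_{ij}$ are therefore the same for all rotation-invariant densities, and we may use the standard Gaussian.

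Fix $i\neq j$. Let $H=(x_i-x_j)^\perp$, let $\gamma$ be the standard Gaussian measure on $H$, and let $\bar x=(x_i+x_j)/2\in H$. For $l\ne i,j$, let $y_l$ be the projection of $x_l-\bar x$ onto $H$. Then
$$F_{ij}=\{\theta\in H:\langle\theta,y_l\rangle\le0\text{ for all }l\neq i,j\},\qquad g_{ij}=\frac{\gamma(F_{ij})}{\sqrt{2\pi}\,|x_i-x_j|}.$$
The component of $x_l$ normal to $H$ has squared length at most $2\eta^2/(1-\eta)\le\eta/2$. Expanding the inner products, for $l\neq l'$,
$$\big|\,|y_l|^2-\tfrac32\big|\le3\eta,\qquad\big|\langle y_l,y_{l'}\rangle-\tfrac12\big|\le4\eta .$$
Each correlation among the variables $\langle\theta,y_l\rangle$ thus has the form $1/(1+\nu)$ with $|\nu-2|\le33\eta$.

Slepian's inequality [12] states that the probability that a centered Gaussian vector has all coordinates nonpositive is nondecreasing in the correlations. For $N-2$ coordinates with common correlation $1/(1+\nu)$, this probability is
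$$Q(\nu)=\sqrt\nu\,J(\nu),\qquad J(\nu)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\Phi(t)^{N-2}e^{-\nu t^2/2}\,dt,$$
where $\Phi$ is the standard normal distribution function. Therefore
$$Q(2+33\eta)\le\gamma(F_{ij})\le Q(2-33\eta). \tag{10}$$

**Step 4: comparing the bounds.** We have $J(1)=1/(N-1)$. The inequality $e^{-t^2/2}\ge2\Phi(t)(1-\Phi(t))$ gives $J(2)\ge2/(N(N+1))$. Hence $J(1)/J(2)\le N$.

The function $\ln J$ is decreasing, and it is convex by Hölder's inequality. For $\nu\ge\frac32$ it follows that
$$-(\ln J)'(\nu)\le2\ln\frac{J(1)}{J(3/2)}\le2\ln N .$$
The two bounds in (10) thus differ by a factor of at most $N^{132\eta}$. The distances $|x_i-x_j|$ differ by a factor of at most $\sqrt{(1+\eta)/(1-\eta)}\le N^{2\eta}$. Altogether $\max g_{ij}/\min g_{ij}\le N^{134\eta}=N^\varepsilon$. ∎

The same estimates give a bound that we use next:
$$\gamma(F_{ij})\ge J(2)\,N^{-66\eta}\ge N^{-3}. \tag{11}$$

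**Proof of Theorem 3.** Let
$$L=\ln N,\qquad s=\frac1{20\sqrt L},\qquad \beta=\frac{\ln(10N)}s .$$
Then $\beta^2=O(L^3)$. Take the placement of Theorem 2, with $\varepsilon$ to be chosen in Step 3. Let $g_{ij}$ denote the switching rates for the standard Gaussian density at equal fees. We raise each of them separately to their maximum $g_{\max}$.

**Step 1: one perturbation for each pair.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,\frac15]$ and 1 on $[\frac29,\infty)$. Define
$$\omega_k(\theta)=\frac{e^{\beta\langle\theta,x_k\rangle}}{\sum_le^{\beta\langle\theta,x_l\rangle}},\qquad f_{ij}=\chi(\omega_i\omega_j).$$
If $\omega_i\omega_j\ge\frac15$, then $\omega_i,\omega_j\ge\frac15$, while every other $\omega_l$ is at most $1-2/\sqrt5<\frac15$. So SP$_i$ and SP$_j$ are strictly the two best SPs on the support of $f_{ij}$. The supports are therefore disjoint, and $f_{ij}$ vanishes on the common boundary of every other pair.

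Since $|\nabla\ln\omega_k|\le2\beta$ and $\|\nabla^2\ln\omega_k\|\le\beta^2$, we have $\|\nabla^2f_{ij}\|\le c_1\beta^2$ for an absolute constant $c_1\ge1$.

**Step 2: the effect on $F_{ij}$.** Let $w_{ij}$ be the mean of $f_{ij}$ under $\gamma$ conditioned on $F_{ij}$. We show that $w_{ij}\ge\frac12$.

Let $v=3s\bar x$. Since $\langle\bar x,y_l\rangle\le-\frac13$, every $\theta\in F_{ij}+v$ satisfies $\langle\theta,y_l\rangle\le-s$ for all $l\ne i,j$. Such a point lies in $F_{ij}$ and has
$$\omega_i=\omega_j\ge\frac1{2+Ne^{-\beta s}}=\frac1{2.1}.$$
Hence $f_{ij}=1$ there.

By Jensen's inequality, the conditional mean of $\langle\theta,v\rangle$ on $F_{ij}$ is at most $|v|\sqrt{2\ln(1/\gamma(F_{ij}))}$. By (11), this is at most $|v|\sqrt{6L}$. A second use of Jensen's inequality, with $|v|\le3s$, gives
$$w_{ij}\ge\frac{\gamma(F_{ij}+v)}{\gamma(F_{ij})}\ge\exp\Big(-|v|\sqrt{6L}-\tfrac12|v|^2\Big)\ge\frac12 .$$

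**Step 3: equalization.** Choose $\varepsilon=1/(4c_1\beta^2L)$, and set
$$\lambda_{ij}=\frac{g_{\max}/g_{ij}-1}{w_{ij}},\qquad\rho(\theta)\propto e^{-|\theta|^2/2}\Big(1+\sum_{i<j}\lambda_{ij}f_{ij}(\theta)\Big).$$
By Theorem 2 and Step 2, $0\le\lambda_{ij}\le2(N^\varepsilon-1)\le4\varepsilon L$.

The supports of the $f_{ij}$ are disjoint. Hence the Hessian of the logarithm of the last factor has eigenvalues at most $4\varepsilon Lc_1\beta^2=1$, and $\rho$ is log-concave.

By (1), the new switching rates are proportional to $g_{ij}(1+\lambda_{ij}w_{ij})=g_{\max}$, so they are all equal. The density is invariant under the cyclic rotation. Step 2 of the proof of Theorem 2 therefore supplies the NE. Finally, $d=O(\varepsilon^{-2}L)=O(L^9)$. ∎
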